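# When the Dutch Draw Can Always Be Beaten: The Constant-Baseline Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dutch Draw is the best classifier that ignores the feature values, and it has been recommended as a bar that every trained model should clear. We determine for which performance measures a learning algorithm can meet this demand in expectation, on every problem and at every sample size, while still converging to the best possible score. Under mild conditions on the measure, and for any number of classes, this is possible exactly when all Dutch Draw classifiers have the same expected score. For such measures, including Cohen's kappa and the Matthews correlation coefficient, we construct a learner whose expected score starts at the Dutch Draw baseline and increases strictly to the optimum whenever the features carry any information. One example per class already suffices to beat the baseline. Moreover, any learner can be kept at or above the baseline at a cost of order $N^{-1/2}$, using $N$ extra examples per class, and this order is optimal. For the other binary measures, including $F_\beta$ and accuracy on imbalanced classes, every learner that beats the baseline on one problem loses to it on another.

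## 1 Introduction

Has a classification model learned anything? A common check is to compare its score with that of a model that never looks at the features. Van de Bijl et al. (2022) proposed the *Dutch Draw* for this purpose: fix how often each label is predicted, assign the labels at random, and choose the counts with the best expected score. Pries et al. (2023) proved that no input-independent binary classifier does better on a shuffled test set. Both papers argue that a trained model should always beat this baseline, since it has more information.

Nevertheless, it is not clear that any learning algorithm can satisfy this requirement. The relation between features and labels has to be estimated from finitely many examples, and a wrong estimate can do more harm than no estimate. If every sensible algorithm falls below the baseline on some problem, then doing so is not necessarily a defect of the algorithm.

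Answers are known for accuracy. Bleakley and Ramdas (2026) showed that one example from each of two classes suffices for an expected accuracy above $1/2$ on a balanced target, whenever the two feature distributions differ. They also showed that the nearest-neighbor rule lacks this property, and that their guarantee does not extend to all unknown class priors. Pestov (2022) and Bousquet et al. (2022) constructed consistent learners whose error rate never increases with the sample size. A related question for online learning was studied by Even-Dar et al. (2008). All of these results concern scores that are averages over the samples.

Many measures used in practice are not of this form, which creates a real obstacle. When the signal is weak, any validation step sometimes accepts a classifier that is slightly worse than chance. This loss is linear in the strength of the signal, whereas the gain from learning is only quadratic. The linear term must therefore be cancelled *exactly*. For balanced accuracy, one can do so by permuting the predicted labels. For Cohen's kappa this fails, because the slope of the measure depends on how often each label is predicted, and these frequencies are unknown. We resolve this for all measures at once, using classifiers that cut a circle at random training points.

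Our contributions are:

- a characterization, for any number of classes, of the measures that admit a consistent learner that never loses to the Dutch Draw;
- for these measures, a learner that beats the Dutch Draw from one example per class onward and keeps improving;
- the optimal order of the cost of protecting an arbitrary learner;
- the exact limit of what can be achieved when all test samples are classified simultaneously.

Section 2 fixes the notation, and Section 3 gives the conditions on learners and measures. Section 4 contains the constructions. The theorems are stated and proved in Section 5, and Section 6 discusses their scope.

## 2 Preliminaries

There are $K\ge2$ classes, indexed by $[K]=\{1,\dots,K\}$. Probability vectors are rows, $u=(1/K,\dots,1/K)$, and $\mathbf 1$ is the column of ones. A matrix is *stochastic* if its rows are probability vectors. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\Pi=I-\mathbf 1u$ for the centering matrix.

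### 2.1 Problems and performance measures

The feature space $\mathcal X$ is a standard Borel space with at least $K$ points. A *problem* $Q=(Q_1,\dots,Q_K)$ gives the feature distribution of each class. It is *informative* if these distributions are not all equal.

The test set has $M$ samples, of which $P_y\ge1$ belong to class $y$. These counts are fixed and known. The label vector $\mathbf Y$ is uniformly shuffled. Given $\mathbf Y$, the features are independent, and sample $i$ has law $Q_{Y_i}$.

A *measure* is a function $\mu:[K]^M\times[K]^M\to\mathbb R$ of the predicted and true labels, to be maximized. As in Pries et al. (2023), it is *positional-invariant*: reordering both arguments in the same way does not change it.

### 2.2 The Dutch Draw

Let $j=(j_1,\dots,j_K)$ be counts with sum $M$. The Dutch Draw classifier with counts $j$ predicts a uniformly random vector that contains each label $a$ exactly $j_a$ times. Denote its expected score by $b_j$. The *Dutch Draw baseline* is $B=\max_j b_j$.

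### 2.3 Classifiers and learners

A *classifier* $f$ maps each feature value to a probability vector, from which a label is drawn independently for each test sample. Its *rate matrix* $r(f)$ has rows $\int f\,dQ_y$. Its expected score is $S(f,Q)=\varphi(r(f))$, where $\varphi$ is the polynomial

$$\varphi(r)=\sum_{\hat{\mathbf Y}\in[K]^M}\mu(\hat{\mathbf Y},\mathbf Y)\prod_{i=1}^M r_{Y_i\hat Y_i}.$$

Training data arrive in independent *rounds*, each consisting of one independent example from every class. A *learner* is a measurable, possibly randomized rule that turns $n$ rounds into a classifier, for every $n\ge0$. It knows $\mu$ and the counts $P_y$, but not $Q$. Its expected score after $n$ rounds is $S_n(Q)$.

#### Example of a classifier

A *coin* ignores the features and draws each label from a fixed vector $q$. Its score is

$$\varphi(\mathbf 1q)=\sum_j\binom{M}{j_1,\dots,j_K}q_1^{j_1}\cdots q_K^{j_K}\,b_j. \tag{1}$$

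The best coin thus has a score $B_{\rm coin}\le B$.

## 3 Essential conditions

### 3.1 Safe and consistent learner

A learner is *safe* if $S_n(Q)\ge B$ for all $n$ and $Q$. It is *consistent* if $S_n(Q)\to\sup_fS(f,Q)$ for all $Q$.

#### Example of a consistent learner

Fix a countable algebra that generates the Borel sets. List as $f_1,f_2,\dots$ all classifiers that take rational constant values on the parts of a finite partition from this algebra. For every problem, they are dense among all classifiers in $L^1(\sum_yQ_y)$.

Given $n$ rounds, choose the member of $f_1,\dots,f_n$ whose empirical rate matrix maximizes $\varphi$. By Hoeffding's inequality, the largest error in these $n$ matrices tends to zero in probability. This learner is therefore consistent.

### 3.2 Measure with a constant baseline

A measure has a *constant baseline* if all $b_j$ are equal. This property is known from the study of classification measures (Gösgens et al., 2021), and as equitability in forecasting (Gandin and Murphy, 1992). The monomials in (1) are linearly independent on the simplex, so the baseline is constant if and only if all coins have the same score.

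#### Examples of measures with and without a constant baseline

Let $\mathbf C$ be the confusion matrix, with row sums $P_y$ and column sums $j_a$. Cohen's kappa and the Matthews correlation coefficient (MCC) have the form

$$\mu=g(j)\Big(\operatorname{tr}\mathbf C-\frac1M\sum_yP_yj_y\Big),\qquad g\ge0,\quad g(P)>0. \tag{2}$$

So do binary informedness and markedness. For all of these, $b_j=0$. Here, undefined values are set to zero, as is customary. (Pries et al. (2023) instead give them the worst score, which changes $b_j$ for constant predictions under MCC and markedness.) Balanced accuracy has $b_j=1/K$.

Accuracy has $b_j=\sum_yP_yj_y/M^2$, which is constant only for equally large classes. With $P$ positives and $j$ predicted positives, $F_\beta$ has

$$b_j=\frac{(1+\beta^2)Pj}{M(\beta^2P+j)},$$

which increases strictly in $j$. The threat score, the Fowlkes–Mallows index, the G-mean and macro-$F_1$ also lack a constant baseline.

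### 3.3 Responsive measure

The measure should notice a small dependence between predictions and labels. Draw $\hat{\mathbf Y}$ uniformly from $[K]^M$, let $j$ be its counts, and define

$$\Gamma_{ya}=\mathbb E\big[\operatorname{Cov}(\mu,\mathbf C_{ya}\mid j)\big].$$

The rows and columns of $\Gamma$ sum to zero. We call $\mu$ *responsive* if $\Gamma$ has the largest possible rank, $K-1$.

Define the *slope* at the coin $q$ by $G(q)=\Pi\,\nabla\varphi(\mathbf 1q)\,\Pi$. Differentiation gives $\nabla\varphi(\mathbf 1u)=K\,\mathbb E[\mu\mathbf C]$. For a constant baseline, it follows that $G(u)=K\Gamma$.

#### Examples of responsive measures

Suppose that $K=2$, that $\mu$ is nondecreasing in the number of true positives for each $j$, and that it is not constant for some $j$. Then $\Gamma_{11}>0$, so $\mu$ is responsive. This covers all binary measures named above.

For general $K$, put $\Sigma_j=\operatorname{diag}(j)-j^\top j/M$. The covariances of a random contingency table are

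$$\operatorname{Cov}(\mathbf C_{ya},\mathbf C_{y'a'}\mid j)=\frac{(\Sigma_P)_{yy'}(\Sigma_j)_{aa'}}{M-1}.$$

A measure of the form (2) thus has $\Gamma=\Sigma_P\,\mathbb E[g(j)\Sigma_j]/(M-1)$. Both factors are positive definite on the vectors with sum zero. Hence, multiclass kappa and MCC are responsive. So is balanced accuracy, for which $G(u)=\Pi/K$.

## 4 Circle classifiers

In Sections 4.1–4.5, $\mu$ is responsive and has a constant baseline. Let $\gamma$ be the smallest nonzero singular value of $G(u)$. Let $L$ bound the norm and the Lipschitz constant of $\nabla\varphi$ on the stochastic matrices. The positive constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $K$, $L$ and $\gamma$.

### 4.1 Basic estimates

Fix a classifier $f$, and write

$$\psi=\varphi-B,\qquad\rho=r(f),\qquad D=\Pi\rho,\qquad\Delta=\|D\|.$$

We call $\psi$ the *advantage*. The rows and columns of $D$ sum to zero, and $\Delta\lesssim1$ measures how much the predictions of $f$ depend on the class.

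Our procedures return classifiers $fT$, where $T$ is a stochastic matrix. Their rate matrix is $\rho T$. If $\Delta=0$, all of them have advantage zero, so we assume $\Delta>0$ in the proofs.

Since $\psi(\mathbf 1ur)=0$, every stochastic matrix $r$ satisfies

$$\psi(r)=\int_0^1\langle\nabla\varphi(\mathbf 1ur+t\Pi r),\Pi r\rangle\,dt.$$

Consequently,

$$|\psi(r)|\le L\|\Pi r\|,\qquad\psi(r)=\langle G(ur),\Pi r\rangle+O(\|\Pi r\|^2), \tag{3}$$

$$|\psi(\rho T)-\psi(\rho)|\lesssim\Delta\,\|T-I\|. \tag{4}$$

Let $R_s=sI+(1-s)\mathbf 1u$. This matrix keeps a label with probability $s$ and otherwise replaces it by a uniform one. Note that $DR_s=sD$.

Given $N$ rounds, apply $f$ to every example to draw a *raw label*. Pass each raw label through $R_{1/2}$ to obtain a *noisy label*. Let $\hat\rho$ be twice the empirical rate matrix of the noisy labels, minus $\mathbf 1u$, and let $\hat D=\Pi\hat\rho$. These estimates are unbiased, and

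$$\mathbb P\big(\sqrt N\|\hat\rho-\rho\|\ge t\big)\le Ce^{-ct^2}. \tag{5}$$

We compare the true law $\mathbb P$ with the law $\mathbb P_0$ under which all raw labels have distribution $u\rho$. Under $\mathbb P_0$, (5) holds with $\mathbf 1u\rho$ in place of $\rho$. Put

$$\lambda=\min\{1,\sqrt N\Delta\},$$

so that $\Delta\lesssim\lambda$. Each value of a noisy label has probability at least $1/(2K)$. The Hellinger distance between the two joint laws of the noisy labels is therefore $O(\lambda)$. By Cauchy–Schwarz, any function $F$ of the noisy labels and independent randomness satisfies

$$\|\mathbb EF-\mathbb E_0F\|\lesssim\lambda\,\big(\mathbb E\|F\|^2+\mathbb E_0\|F\|^2\big)^{1/2}. \tag{6}$$

### 4.2 Definition and exact cancellation

Divide the circle $\mathbb R/\mathbb Z$ into the segments $A_z=[(z-1)/K,z/K)$ for $z\in[K]$. To *place* a label $z$ means to draw a uniform point of $A_z$. Let $\nu_p$ be the law of a placed label with distribution $p$.

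Given *cuts* $\xi=(\xi_1,\dots,\xi_K)$, color each point $x$ by the index $a$ that minimizes $(x-\xi_a)\bmod1$. Ties go to the smallest index. Let $T(\xi)_{za}$ be the fraction of $A_z$ with color $a$. The *circle classifier* $T(\xi)$ thus places a label and returns the color of the resulting point.

**Lemma 1.** *Let $p$ have positive entries, and let $\zeta_1,\zeta_2,\dots$ be independent with law $\nu_p$. Fix indices $i_1,\dots,i_K$, possibly with repetitions, and let $T=T(\zeta_{i_1},\dots,\zeta_{i_K})$. Then*

$$\mathbb E\langle G(pT),DT\rangle=0.$$

*Proof.* The distribution function of $\nu_p$ is a homeomorphism of the circle. It preserves the cyclic order, and hence the coloring, and it maps $\nu_p$ to the uniform law. After this map, the law of the cuts is rotation-invariant. The vector $pT$ lists the lengths of the color classes, which a rotation does not change.

The joint law of $pT$ and the color $a(x)$ therefore does not depend on $x$. So $g_y=\mathbb E\,G(pT)_{y,a(x)}$ does not depend on $x$ either. Averaging over $x\in A_z$ gives

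$$\mathbb E\langle G(pT),DT\rangle=\sum_{y,z}D_{yz}\,\mathbb E\sum_aT_{za}G(pT)_{ya}=\sum_yg_y\sum_zD_{yz}=0.\qquad\square$$

The use of sample points to form regions with distribution-free masses goes back to the statistically equivalent blocks of Tukey (1947). Bleakley and Ramdas (2026) also use a rule based on order, for accuracy. The point of Lemma 1 is that the cancellation holds however the slope varies with the unknown frequencies $pT$.

### 4.3 A guaranteed gain

Next, we tilt the choice of a circle classifier toward the data.

**Lemma 2.** *For every $N\ge1$, there is a procedure that uses $f$ and $N$ rounds and has expected advantage at least $c_1\Delta\lambda$, for a constant $c_1>0$.*

*Proof.* **Construction.** We choose a large constant $\beta\ge1$ and then a small constant $\varepsilon>0$ at the end. Let $\hat E$ be the projection of $\sqrt N\hat D/\beta$ onto the unit ball.

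Pass the $K$ raw labels of the first round through $R_\varepsilon$, place them, and list the points in uniformly random order. This gives cuts $\xi$. Put

$$T=T(\xi),\qquad H=G(uT)T^\top,\qquad w=\frac12\Big(1+\frac{\langle H,\hat E\rangle}{L\sqrt K}\Big)\in[0,1].$$

Return $fR_\varepsilon T$ with probability $w$, and the coin $u$ otherwise.

Let $p=u\rho R_\varepsilon$ and $\ell=\langle G(pT),DT\rangle$. By (3), the expected advantage is

$$\varepsilon\,\mathbb E[w\ell]+O(\varepsilon^2\Delta^2). \tag{7}$$

We regard $\ell$ as a fixed function of $\xi$, also under $\mathbb P_0$. Since $\|p-u\|\le\varepsilon$, we have $\ell=\langle H,D\rangle+O(\varepsilon\Delta)$.

**Cancellation under $\mathbb P_0$.** The cuts are independent with law $\nu_p$, so $\mathbb E_0\ell=0$ by Lemma 1. Permuting the classes in all rounds preserves $\mathbb P_0$. It permutes the rows of $\hat E$ and leaves the set of cuts unchanged. As the cuts are listed in random order, $\mathbb E_0[\hat E\mid\xi]$ has identical rows. Its columns sum to zero, so it vanishes. Hence,

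$$\mathbb E_0\hat E=0,\qquad\mathbb E_0[w\ell]=0.$$

**Comparison with $\mathbb P$.** With probability at least $1-K\varepsilon$, independently of the data, $R_\varepsilon$ replaces all $K$ labels. Then $\xi$ is uniform and independent of $\hat E$. Write $\mathbb E_\xi$ for the expectation over uniform cuts. Conditionally on this event, the expectations of $w\ell$ under $\mathbb P$ and $\mathbb P_0$ differ by

$$\frac1{2L\sqrt K}\,\mathbb E_\xi\big[\ell\,\langle H,\mathbb E\hat E\rangle\big]. \tag{8}$$

Conditionally on the complement, they differ by $O(\Delta\lambda)$. Indeed, $|w\ell|\lesssim\Delta$, and the data used are the noisy labels and one round of raw labels. The two laws of these data are at total variation distance $O(\lambda+\Delta)=O(\lambda)$.

**The mean of $\hat E$.** Let $X=\sqrt ND/\beta$ and $\theta=\min\{1,\|X\|\}\ge\lambda/\beta$. The projection of $X$ is $\theta D/\Delta$. We claim that

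$$\|\mathbb E\hat E-\theta D/\Delta\|\lesssim\theta/\beta. \tag{9}$$

If $\|X\|\ge1/2$, this follows from (5), because projection is 1-Lipschitz.

Otherwise, let $F=\sqrt N\hat D/\beta-\hat E$. Then $\mathbb EF=X-\mathbb E\hat E$ and $\mathbb E_0F=0$. With $v=\sqrt N\|\hat D-D\|/\beta$, we have $\|F\|\le(v-1/2)_+\le v^2$. So (5) gives $\mathbb E\|F\|^2\lesssim\beta^{-4}$, and likewise $\mathbb E_0\|F\|^2\lesssim\beta^{-4}$. Now (6) yields $\|\mathbb EF\|\lesssim\lambda\beta^{-2}\le\theta/\beta$, which proves (9).

**Use of responsiveness.** If $T$ is a permutation matrix, then $uT=u$ and $\langle H,D\rangle=\langle D^\top G(u),T\rangle$. The matrix $D^\top G(u)$ has zero row and column sums. The mean square of this inner product over all permutation matrices is therefore

$$\frac{\|D^\top G(u)\|^2}{K-1}\ge\frac{\gamma^2\Delta^2}{K-1}.$$

Take a permutation matrix that attains at least this mean. It equals $T(\xi^*)$, where $\xi^*$ lists the left endpoints of the segments in some order. The map $\xi\mapsto H$ is Lipschitz near $\xi^*$, so $|\langle H,D\rangle|\ge c\Delta$ on a set of cuts of measure at least $c$. Thus,

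$$\mathbb E_\xi\langle H,D\rangle^2\ge c_0\Delta^2, \tag{10}$$

where $c_0>0$ does not depend on $\beta$ or $\varepsilon$.

**Conclusion.** By (9) and (10), the expectation in (8) is at least $\theta\Delta(c_0-C/\beta-C\varepsilon)$. For large $\beta$ and small $\varepsilon$, the advantage (7) is then at least

$$\varepsilon\Delta\lambda\,(c/\beta-C\varepsilon).$$

Fixing $\beta$ and taking $\varepsilon$ small enough proves the lemma. $\square$

### 4.4 Copies and counterweights

Lemma 2 retains only a fraction of the signal in $f$. To retain all of it, we approximate $f$ by a circle classifier and use the other circle classifiers to cancel its linear term.

**Lemma 3.** *From $f$ and $m\ge2$ rounds, one can construct two random classifiers, the* copy *and the* counterweight *of order $m$. Their expected advantages $s_m$ and $s_m'$ are $O(\Delta)$ and satisfy*

$$|s_m-\psi(\rho)|\lesssim\Delta/\sqrt m,\qquad|s_m+(m^K-1)s_m'|\lesssim m^K\Delta^2.$$

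*Proof.* Let $s=1-m^{-1/2}$ and $p=u\rho R_s$, so that $p_z\ge1/(K\sqrt m)$. In each round, choose a class uniformly, apply $fR_s$ to its example, and place the label. This gives independent points $\zeta_1,\dots,\zeta_m$ with law $\nu_p$.

Consider the $m^K$ classifiers $fR_sT(\zeta_{i_1},\dots,\zeta_{i_K})$, one for each $i\in[m]^K$. By (3), each has advantage $O(\Delta)$. By (3) and Lemma 1, the expected sum of their advantages is $O(m^K\Delta^2)$.

The copy is the member for which $\zeta_{i_z}$ is the first point at or after the left endpoint of $A_z$, for each $z$. The counterweight is a uniformly chosen other member. This gives the second estimate.

The probability that some segment contains no point is at most $Ke^{-\sqrt m/K}\lesssim m^{-1/2}$. If every segment contains a point, the copy gives all of $A_z$ the color $z$, except for the gap before its first point. This gap has expected $\nu_p$-mass at most $1/(m+1)$, which is a fraction $O(m^{-1/2})$ of $p_z$. Hence, $\mathbb E\|R_sT-I\|\lesssim m^{-1/2}$ for the copy, and (4) gives the first estimate. $\square$

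### 4.5 A safe version of any classifier

We now test $f$ against a Dutch Draw. Smaller p-values select more accurate copies. Under $\mathbb P_0$, the p-value is exactly uniform, so we know exactly how often each counterweight is needed.

**Lemma 4.** *For every $n\ge1$, there is a procedure that uses $f$ and $n$ rounds and has expected advantage at least*

$$\max\{0,\ \psi(\rho)-C/\sqrt n\}.$$

*Proof.* Let $N=\lfloor n/2\rfloor$ and $\kappa=c_1/8$. We choose a large integer constant $m_0$ and then a large constant $\tau$. If $N<m_0$, use Lemma 2 on all rounds. This suffices because $\psi$ is bounded. Assume from now on that $N\ge m_0$.

**The test.** Compute $\hat\rho$ from the first $N$ rounds. Let $\hat\Delta=\|\hat D\|$, and let $\hat\psi$ be the value of $\psi$ at the stochastic matrix nearest to $\hat\rho$. With $\eta=\|\hat\rho-\rho\|$,

$$|\hat\Delta-\Delta|\le\eta,\qquad|\hat\psi-\psi(\rho)|\le L\eta. \tag{11}$$

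Put $\Lambda=\hat\Delta$ if $\sqrt N\hat\Delta\ge\tau$ and $\hat\psi\ge2\kappa\hat\Delta$. Otherwise, put $\Lambda=0$.

Let $\Lambda^*$ be the same statistic after a uniform shuffle of the $KN$ noisy labels, and let $\mathbb P^*$ denote probability over this shuffle. With $U$ independent and uniform on $[0,1]$, define the randomized permutation p-value

$$W=\mathbb P^*(\Lambda^*>\Lambda)+U\,\mathbb P^*(\Lambda^*=\Lambda).$$

Under $\mathbb P_0$, the labels are exchangeable, so $W$ is uniform.

The inequality of Hoeffding (1963) for sampling without replacement gives $\mathbb P^*(\sqrt N\Lambda^*\ge t)\le Ce^{-ct^2}$ for $t>0$. For sufficiently large $\tau$, we obtain two facts:

- If $\Lambda>0$, then $W\le Ce^{-cN\Lambda^2}\le m_0^{-K-1}$.
- If $\Lambda=0$, then, given the labels, $W$ has density at most $2$.

**The output.** Let $I_N=[0,N^{-K-1}]$, and let

$$I_m=\big((m+1)^{-K-1},\,m^{-K-1}\big]\qquad(m_0\le m<N).$$

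For $m_0\le m\le N$, choose disjoint intervals $I_m'\subset(1/2,1]$ of length $(m^K-1)|I_m|$. This is possible because the union $J$ of all $I_m$ and $I_m'$ has length

$$|J|=\sum_mm^K|I_m|\lesssim1/m_0.$$

Using the next $N$ rounds, return the copy of order $m$ if $W\in I_m$, and the counterweight of order $m$ if $W\in I_m'$. If $W\notin J$, run the procedure of Lemma 2.

These rounds are independent of $W$. The expected advantage is thus $\mathbb Eh(W)$, where $h=s_m$ on $I_m$, $h=s_m'$ on $I_m'$, and $h\ge c_1\Delta\lambda$ outside $J$. Everywhere, $|h|\lesssim\Delta$.

**Case 1: $\sqrt N\Delta\le1$.** Let $F=h(W)\mathbb 1\{W\in J\}$. By Lemma 3,

$$|\mathbb E_0F|=\Big|\sum_m|I_m|\big(s_m+(m^K-1)s_m'\big)\Big|\lesssim\Delta^2/m_0.$$

The event $\Lambda>0$ requires $\sqrt N\eta\ge\tau-1$. For large $\tau$, it has probability at most $1/m_0$. So $W\in J$ has probability $O(1/m_0)$ under both laws, and (6) gives $|\mathbb EF-\mathbb E_0F|\lesssim\Delta\lambda/\sqrt{m_0}$. Therefore,

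$$\mathbb Eh(W)\ge\Delta\lambda\Big(c_1(1-C/m_0)-C/\sqrt{m_0}\Big)\ge0$$

for large $m_0$. Since $\psi(\rho)\le L/\sqrt N$, both required bounds hold.

**Case 2: $\sqrt N\Delta>1$.** Now $\lambda=1$. For large $m_0$, the two facts about $W$ give

$$\mathbb E[h(W)\mid\text{labels}]\ge c_1\Delta/2=4\kappa\Delta\qquad\text{if }\Lambda=0, \tag{12}$$

$$h(W)\ge\psi(\rho)-C\Delta/\sqrt m\ge\psi(\rho)-\kappa\Delta\qquad\text{if }\Lambda>0. \tag{13}$$

In (13), $m$ is the index with $W\in I_m$. It satisfies

$$m^{-1/2}\lesssim N^{-1/2}+e^{-cN\Lambda^2}. \tag{14}$$

We first show that $\mathbb Eh(W)\ge0$. If $\psi(\rho)\ge\kappa\Delta$, this follows from (12) and (13). Otherwise, $\Lambda>0$ and (11) imply

$$\kappa\tau/\sqrt N\le\kappa\hat\Delta\le\hat\psi-\kappa\hat\Delta\le(L+\kappa)\eta.$$

By (5), this has probability at most $Ce^{-c\tau^2}$. Hence, $\mathbb Eh(W)\ge\Delta(4\kappa-Ce^{-c\tau^2})\ge0$ for large $\tau$. This fixes $\tau$.

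It remains to compare with $\psi(\rho)$. If $\sqrt N\Delta\le2\tau$, then $\psi(\rho)\lesssim N^{-1/2}$, and we are done. Otherwise, consider the event

$$\eta\le\Delta\min\{1/2,\kappa/L\},$$

which fails with probability at most $Ce^{-cN\Delta^2}$. On this event, $\Delta/2\le\hat\Delta\le3\Delta/2$ and $\sqrt N\hat\Delta\ge\tau$. If moreover $\psi(\rho)>4\kappa\Delta$, then $\hat\psi\ge3\kappa\Delta\ge2\kappa\hat\Delta$, so $\Lambda>0$.

On this event, the outcome $\Lambda=0$ therefore causes no shortfall, by (12). The outcome $\Lambda>0$ has $\Lambda\ge\Delta/2$. By (13) and (14),

$$\psi(\rho)-\mathbb Eh(W)\lesssim\Delta e^{-cN\Delta^2}+N^{-1/2}\lesssim N^{-1/2}.\qquad\square$$

### 4.6 An increasing learning curve

The last lemma holds for every measure, and also for classifiers that label the whole test set at once. Its weight update is a form of the Prod algorithm (Cesa-Bianchi et al., 2007; Freeman et al., 2020). That updates of this kind improve the mean payoff is familiar from learning automata (Lakshmivarahan and Thathachar, 1973).

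**Lemma 5.** *Suppose that a classifier $g_0$ has score $B$ on every problem. For $n\ge1$, let $g_n$ be a random classifier computed from the first $n$ rounds, with $\mathbb ES(g_n,Q)\ge B$ for all $Q$. Then there is a learner with $S_0(Q)=B$,*

$$S_n(Q)-S_{n-1}(Q)\ge2^{-n}\big(\mathbb ES(g_n,Q)-B\big),\qquad\lim_nS_n(Q)\ge\mathbb E\sup_{i\ge1}S(g_i,Q).$$

*Proof.* Rescale $\mu$ to take values in $[0,1]$, and write $\sigma_i=S(g_i,Q)$. The learner maintains weights and returns $g_i$ with probability $w_i$. Initially, $w_0=1$. When round $n$ arrives, move weight $2^{-n}$ from $g_0$ to $g_n$. This raises the expected score by $2^{-n}(\mathbb E\sigma_n-B)$.

If $n=(t+1)M$ with $t\ge1$, perform one further step. Form a shuffled test set with class counts $P_y$ from the latest $M$ rounds. Let $\hat\sigma_i$ be the score of $g_i$ on it, for $1\le i\le tM$. Let $\hat v_t$ and $v_t$ be the weighted averages of $\hat\sigma_i$ and $\sigma_i$ over these indices. Update

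$$w_i\leftarrow w_i\Big(1+\frac{\hat\sigma_i-\hat v_t}{t+1}\Big),\qquad1\le i\le tM.$$

This preserves positivity and the total weight. These classifiers and their weights do not depend on the latest $M$ rounds, so $\hat\sigma_i$ is conditionally unbiased for $\sigma_i$. The conditional expected change in score is

$$\frac1{t+1}\sum_{i=1}^{tM}w_i(\sigma_i-v_t)^2\ge0,$$

which proves the first inequality.

Fix $k$, and let $i^*$ maximize $\sigma_i$ over $1\le i\le k$. We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Each update with $tM\ge k$ therefore raises $\mathbb E\log w_{i^*}$ by at least

$$\frac{\mathbb E\sigma_{i^*}-\mathbb Ev_t}{t+1}-\frac1{(t+1)^2}.$$

The quantity $\mathbb E\log w_{i^*}$ is finite after round $k$ and never exceeds zero. Hence, $\limsup_t\mathbb Ev_t\ge\mathbb E\sigma_{i^*}$. Since $|S_{tM}(Q)-\mathbb Ev_t|\le2^{-tM}$, letting $k\to\infty$ completes the proof. $\square$

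## 5 Theorems and proofs

**Theorem 1 (Main result).** *Let $\mu$ be a positional-invariant measure for $K\ge2$ classes.*

**A.** *Suppose that $\mu$ has a constant baseline and is responsive.*

1. *There is a consistent learner such that*
$$B=S_0(Q)<S_1(Q)<S_2(Q)<\cdots$$
*for every informative problem $Q$, and $S_n(Q)=B$ for every other problem.*
2. *With $N\ge1$ additional rounds, the output of any learner after $n$ rounds can be converted into a classifier whose expected score, on every problem $Q$, is at least*
$$\max\{B,\ S_n(Q)-C/\sqrt N\}.$$
3. *This order is optimal. There is a fixed classifier $f$ such that, for every safe learner and every $n\ge1$, some problem has $S_n(Q)\le S(f,Q)-c/\sqrt n$.*

**B.** *Suppose that $\mu$ does not have a constant baseline. Fix a learner and a sample size $n$. If, on some problem $Q$, its output $f$ has $\det r(f)\ne0$ with positive probability, then there is a problem $Q'$ with*

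$$S_n(Q')<B_{\rm coin}\le B.$$

*If the $Q_y$ are atomless, then $Q'$ can be chosen noise-free: its classes have disjoint finite supports.*

*Consequently, among responsive measures that give the top score only to the perfect prediction, a safe and consistent learner exists if and only if the baseline is constant.*

For two classes, $\det r(f)$ is the true positive rate minus the false positive rate. When it vanishes, $f$ scores the same as a coin. Part B thus says that a learner that beats the Dutch Draw on one problem loses to it on another, at the same sample size.

*Proof.* **A2.** Condition on the output of the learner, and apply Lemma 4 with the additional rounds.

**A1.** Define $g_n$ as follows.

- With probability $1-1/n$, run the consistent learner of Section 3.1 on $\lfloor n/2\rfloor$ rounds, and apply Lemma 4 with the remaining rounds.
- With probability $1/n$, choose $f_i$ from the list in Section 3.1 with probability $2^{-i}$, and apply Lemma 2 with all rounds.

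Both branches have a nonnegative expected advantage. If $Q$ is informative, two class distributions differ on a set of the generating algebra, so some $f_i$ has $\Delta>0$. This is the device of random questions, also used by Bleakley and Ramdas (2026). Hence, $\mathbb ES(g_n,Q)>B$ for all $n\ge1$. The first branch gives $\mathbb ES(g_n,Q)\to\sup_fS(f,Q)$.

Now apply Lemma 5, with a coin as $g_0$. On an uninformative problem, every classifier has score $B$ by (1).

**A3.** Identify $K$ points of $\mathcal X$ with $[K]$, and let $f$ predict $z$ at the point $z$. For $0<t\le1/(2K)$, consider the two problems whose class distributions are the rows of

$$\rho^\pm=\mathbf 1u\pm t\,G(u)/\|G(u)\|.$$

On these points, the output of a learner is a stochastic matrix $T$. By (3),

$$\psi(\rho^+T)+\psi(\rho^-T)=O(t^2),\qquad\psi(\rho^+T)=O(t).$$

Write $\mathbb E_\pm$ for the expectation over training on $\rho^\pm$. Safety gives $\mathbb E_-\psi(\rho^-T)\ge0$, so $\mathbb E_-\psi(\rho^+T)\le Ct^2$. The two training laws are at total variation distance $O(t\sqrt n)$. Therefore, $\mathbb E_+\psi(\rho^+T)\le Ct^2\sqrt n$.

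On the other hand, $f$ has advantage $\psi(\rho^+)\ge\gamma t-Ct^2$. Taking $t$ to be a small multiple of $n^{-1/2}$ proves the claim.

**B.** Let $\alpha$ be a probability vector with positive rational entries. Let $Q^\alpha$ be the problem in which every class has the law $\bar Q=\sum_y\alpha_yQ_y$. With $r(f)$ still computed under $Q$, we have

$$S(f,Q^\alpha)=\varphi(\mathbf 1\alpha\,r(f))\le B_{\rm coin}.$$

Suppose that $S_n(Q^\alpha)\ge B_{\rm coin}$ for every such $\alpha$. Then equality holds in the display almost surely when training on $Q^\alpha$. The training law under $Q$ is absolutely continuous with respect to that under $Q^\alpha$. So, almost surely when training on $Q$, equality holds for all these countably many $\alpha$.

Choose such an output $f$ with $r(f)$ invertible. The vectors $\alpha r(f)$ are dense in a relatively open part of the simplex. The polynomial $q\mapsto\varphi(\mathbf 1q)$ is therefore constant on the simplex, which contradicts the assumption on $\mu$. Thus, $S_n(Q^\alpha)<B_{\rm coin}$ for some $\alpha$.

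Now let the $Q_y$ be atomless, and keep this $\alpha$. For each class, draw $k$ independent points from $\bar Q$, and let $Q_y'$ be uniform on them. Almost surely, all points are distinct, so $Q'$ is noise-free.

As $k\to\infty$, the probability that the $n$ training rounds repeat a point tends to zero. Without repetitions, the training examples are independent with law $\bar Q$, and the unused points are independent of the output $f$. Each row of the rate matrix of $f$ under $Q'$ then differs from $\int f\,d\bar Q$ by a quantity that tends to zero in probability. Hence, the average of $S_n(Q')$ over the drawn points tends to $S_n(Q^\alpha)<B_{\rm coin}$. Some realization of $Q'$ has the required property.

**The equivalence.** One direction is A1. For the other, let the $Q_y$ be distinct point masses, so that the best score is $\varphi(I)$. Only the perfect prediction has the top score, so $I$ is the unique maximizer of $\varphi$ among stochastic matrices. The singular stochastic matrices form a compact set that excludes $I$. Without a constant baseline, part B confines a safe learner to this set, so it cannot be consistent. $\square$

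Pries et al. (2023) note that the Dutch Draw has a possible advantage, because it labels all test samples at once. We finish by giving the learner the same ability. A *simultaneous classifier* maps $\mathcal X^M$ to distributions on $[K]^M$. Let $\mathcal Y^*$ be the set of predictions whose counts $j$ satisfy $b_j=B$. Let $V^*(Q)$ be the supremum of the scores of simultaneous classifiers that only predict in $\mathcal Y^*$.

**Theorem 2 (Simultaneous classification).** *Let $\mu$ be any positional-invariant measure. Every safe learner of simultaneous classifiers satisfies $S_n(Q)\le V^*(Q)$ for all $n$ and $Q$. There is a safe learner whose expected score is nondecreasing in $n$ and converges to $V^*(Q)$ for every $Q$.*

*Proof.* Under a problem $Q^\alpha$ as above, the prediction is independent of the shuffled test labels. Its expected score is $\mathbb Eb_j$, where $j$ denotes its counts. Safety forces the prediction to lie in $\mathcal Y^*$ almost surely. By absolute continuity of the joint law of the training and test features, the same holds under $Q$. This gives the upper bound.

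For the converse, list as $h_1,h_2,\dots$ all maps $\mathcal X^M\to\mathcal Y^*$ that are constant on the parts of a finite partition from a countable generating algebra. Their scores have supremum $V^*(Q)$.

Identify the finite set $\mathcal Y^*$ with a cyclic group. Independently for each $n$, draw an index $i$ with probability $2^{-i}$ and a uniform group element $U$, and put $g_n=h_i+U$. Averaged over $U$, the prediction is uniform on $\mathcal Y^*$ for every input. So $\mathbb ES(g_n,Q)=B$. Almost surely, every $h_i$ occurs among the $g_n$. Lemma 5, with the optimal Dutch Draw as $g_0$, completes the proof. $\square$

For $F_\beta$, and for binary accuracy on imbalanced classes, $\mathcal Y^*$ consists of one constant prediction. Even a simultaneous learner then cannot safely improve on the Dutch Draw. For the binary G-mean, the optimal counts use both labels, and $V^*(Q)>B$ on noise-free problems. Here, a safe improvement is possible with simultaneous classification and impossible without it.

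## 6 Discussion and conclusion

Whether a learner can be required to beat the Dutch Draw depends on the measure. For kappa, MCC, informedness, markedness and balanced accuracy, the requirement can be met on every informative problem, starting from one example per class. An expected score below the baseline is then an avoidable defect, and Theorem 1 repairs it at the optimal order of cost. For $F_\beta$ and imbalanced binary accuracy, such a score is the unavoidable price of ever doing better than the baseline.

Responsiveness cannot simply be dropped. Take $K=4$ and $P_y=2$. Let $G_{ya}=\cos(\pi(y-a)/2)$, and let $r_y$ denote row $y$ of $r$. The polynomial

$$\varphi(r)=\langle G,r\rangle-\delta\,\|r_1-r_2+r_3-r_4\|^2$$

has degree two in each row, so it is the expected score of a positional-invariant measure. This measure has constant baseline zero. For small $\delta>0$, it gives the top score only to the perfect prediction.

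On a four-point feature space, take distinct full-support distributions $Q_1=Q_3$ and $Q_2=Q_4$. A classifier $T$ then has score $-4\delta\|(Q_1-Q_2)T\|^2$, so a safe learner returns a singular $T$ almost surely. By absolute continuity, it also does so on the noise-free problem. It is therefore not consistent.

Three points delimit our results. First, they concern expected scores of randomized learners, and a single run can still fall below the baseline. Second, the loss in part B is strictly positive but may be small. Third, the constants depend on the measure through $L$ and $\gamma$, and these may deteriorate as $M$ grows when the measure is singular at the boundary, as MCC is.

Two questions remain open. One is whether a deterministic learner can satisfy part A1 for every responsive measure with a constant baseline. The other is which guarantees survive for multiclass measures when the class counts of the test set are unknown.
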